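# Combining $L_q$-norm screening statistics for ultrahigh-dimensional survival data: quotients in place of unions

Claude

*Autonomous unpublished manuscript*

**Abstract:** $L_q$-norm learning screens a covariate by the $L_q$ distance between its stratified Kaplan–Meier curves, and merges several values of $q$ by a union. We ask for the best way to merge them. We assume $\log p\asymp n^\alpha$ with $0<\alpha<1$, and censoring that is either absent or independent with a positive probability of complete follow-up. For binary covariates with independent noise, we find the smallest false positive exponent among rules that tolerate perturbations of order $(n^{-1/2}+n^{-1}\log p)\log n$ in the statistics. The rule that attains it is not monotone: a *small* Cramér–von Mises statistic can be evidence of a signal. If two survival curves differ by $n^{-v}$ on a window of width $n^{-s}$ and agree elsewhere, every monotone rule fails once $\alpha>1-2v$. A quotient of two of the statistics succeeds whenever $v<1/2$ and $\alpha<1-2v+s$. Without censoring, a grid containing $\infty$ is as good as the whole range of $q$ if and only if $\sum 1/q=\infty$.

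*Key words and phrases:* Hybrid screening, Kolmogorov statistic, $L_q$-norm learning, Müntz theorem, rearrangement, survival data.

## 1. Introduction

Variable screening (Fan and Lv, 2008) reduces a very large set of predictors to a short list. For survival outcomes, a model-free approach compares survival curves across the strata of each predictor. The Kolmogorov filter of Mai and Zou (2015) was adapted to censored data by Liu, Zhang and Zhao (2018). Hong, Chen, Kang and Li (2020) placed it in a family of $L_q$ distances, in which large $q$ favors short-term effects and small $q$ favors lasting ones. They proposed the union of the sets selected along a Fibonacci grid of $q$, and left open the search for more efficient hybrids.

Combinations of norms have been studied extensively. Berk and Jones (1978) showed that the smallest of several $p$-values inherits the best Bahadur slope among them, and Nikitin (1995) treats the slopes of the individual Kolmogorov and integral statistics. Xu et al. (2016), He et al. (2021) and Zhao, Ma and Feng (2026) combine $L_q$-type statistics in high dimensions. Kock and Preinerstorfer (2023) construct a test in a sequence model that is consistent whenever any finite-$q$ norm test is. All of these combinations are monotone, in that raising one statistic never weakens the evidence. The same holds for the Fisher and Cauchy combinations (Liu and Xie, 2020).

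This paper shows that monotonicity can be costly. A noise covariate with a large Kolmogorov statistic typically has curves that separate slowly and rejoin slowly, so its other norms are large too. A short-term effect has a large Kolmogorov statistic and small integral norms. Noise rarely produces that pattern, and a monotone rule cannot reward it.

Under the censoring and dimension assumptions above, we obtain four results. The first three concern binary covariates, and their lower bounds assume independent noise.

1. We construct a hybrid whose false positive exponent is optimal, for every sequence of effects, among rules that tolerate small perturbations of the statistics (Theorem 1).
2. Monotone hybrids improve on the Kolmogorov statistic by at most a constant factor in sample size. Without censoring, the factor is at most three (Theorem 2).
3. We compute the optimal exponent under administrative censoring, and characterize the sufficient grids when there is no censoring. The Fibonacci grid is not sufficient (Theorems 3 and 4).
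4. For survival curves that separate briefly and rejoin, the gain over monotone hybrids is polynomial in $n$. A simple quotient achieves it, also for categorical and fused statistics with a bounded number of strata (Theorems 5 and 6).

Several ideas are borrowed. Ranking by a minimized rate function goes back to Hoeffding (1965). Minimizing over a neighborhood of the data appears in Donoho (1988) and Zeitouni and Gutman (1991). Lifshits and Setterqvist (2015) study the least energy of a curve near a Brownian path, and the inequality behind our quotient is due to Sz.-Nagy (1941). Tests that use the whole sample, such as those of Inglot and Ledwina (1996) and Kipnis, Galili and Yakhini (2023), have their own optimality properties, and we do not claim to improve on them. Our subject is what the $L_q$ statistics can achieve jointly, which to our knowledge has not been determined before.

## 2. The Hybrid Learning Criteria

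We observe $n$ independent copies of $(Y,\delta,X)$, where $Y=\min(T,C)$, $\delta=I(T\le C)$ and $X=(X_1,\ldots,X_p)$. The survival function $S$ of $T$ is continuous. All statistics below depend only on ranks, so we measure time by $u=1-S(t)$, which makes $T$ uniform on $(0,1)$.

**Condition 1.** *One of the following holds.*

*(a) There is no censoring. We then put $\tau=\gamma=1$ and $G\equiv1$.*

*(b) $C$ is independent of $(T,X)$, its law does not depend on $n$, and $C\le\tau<1$. The function $G(u)=P(C\ge u)$ is continuous on $[0,\tau]$, and $\gamma=G(\tau)>0$.*

Case (b) can be arranged by ending follow-up at a time when a positive fraction of subjects is still at risk.

For a binary covariate, let $h_j(u)=S(u\mid X_j=1)-S(u\mid X_j=0)$ on $[0,\tau]$. Let $\hat h_j$ be the corresponding difference of Kaplan–Meier curves, and let $\hat S$ be the pooled Kaplan–Meier curve. The statistics of Hong et al. (2020) are

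$$\widehat\Psi_j^{(q)}=\Big\{-\int|\hat h_j|^q\,d\hat S\Big\}^{1/q},\qquad \widehat\Psi_j^{(\infty)}=\sup|\hat h_j|. \tag{2.1}$$

Fix a grid $\mathcal Q\subset[1,\infty]$. We call $\widehat\Psi_j=(\widehat\Psi_j^{(q)})_{q\in\mathcal Q}$ the *profile* of $X_j$. The profile of a function $f$ is $\Psi(f)=(\|f\|_q)_{q\in\mathcal Q}$, with norms taken on $[0,\tau]$. Profiles are compared by $d(x,y)=\sup_{q\in\mathcal Q}|x^{(q)}-y^{(q)}|$.

Let $\mathcal H$ consist of the absolutely continuous functions $f$ on $[0,\tau]$ with $f'\in L_2$ and $f(0)=0$. In case (a) we also require $f(1)=0$. Define the *energy*

$$\mathcal E(f)=\int_0^\tau G\Big(f'+\frac{f}{1-u}\Big)^2du=\int_0^\tau G f'^2\,du+E\Big\{\frac{f(C)^2}{1-C}\Big\}, \tag{2.2}$$

where the last term is absent in case (a). The second form follows by integration by parts. The least energy compatible with a profile $x$, up to a tolerance $\eta$, is

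$$J(x,\eta)=\inf\{\mathcal E(f):f\in\mathcal H,\ d(\Psi(f),x)\le\eta\}. \tag{2.3}$$

We write $J_{\mathcal Q}(h)=J(\Psi(h),0)$. The *energy hybrid* ranks covariates by

$$\widehat J_j=J(\widehat\Psi_j,\eta_n),\qquad \eta_n=\big(n^{-1/2}+n^{-1}\log p\big)\log n. \tag{2.4}$$

In case (b), $\tau$ and $G$ may be replaced by their Kaplan–Meier estimates without affecting Theorem 1; see Section S2.

We also study a simpler criterion. For a covariate with several strata, Hong et al. (2020) maximize (2.1) over pairs of strata. For a continuous covariate, they sum these maxima over several quantile slicings. Write $\widetilde\Psi_j^{(q)}$ for the resulting statistic. The *quotient hybrid* ranks covariates by

$$\widehat R_j^{(q)}=\widetilde\Psi_j^{(\infty)}\Big(\widetilde\Psi_j^{(\infty)}\big/\widetilde\Psi_j^{(q)}\Big)^{q/2},\qquad 1\le q<\infty, \tag{2.5}$$

with $0/0=0$. For $q=2$, this is the squared Kolmogorov statistic divided by the Cramér–von Mises statistic.

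## 3. Optimal Screening Properties

Let $\mathcal M$ be the active set, and call the other covariates noise.

**Condition 2.** *$\log p\asymp n^\alpha$ for some $\alpha\in(0,1)$. The size of $\mathcal M$ is bounded, and each noise covariate is independent of $T$.*

**Condition 3.** *Every covariate is binary, with $P(X_j=1)=\pi$ for a fixed $\pi\in(0,1)$.*

**Condition 4.** *The noise covariates and $T$ are mutually independent.*

Condition 4 is needed only for lower bounds. The curves $h_j$, $j\in\mathcal M$, may change arbitrarily with $n$. Put

$$\rho_n=\frac{n\pi(1-\pi)}{2\log p},\qquad r_j=\lim_{n\to\infty}\rho_nJ(\Psi(h_j),2\eta_n)\in[0,\infty],$$

passing to a subsequence if necessary.

**Theorem 1.** *Assume Conditions 1–3. Let $j\in\mathcal M$ and $\epsilon>0$. Statements (a) and (b) hold with probability tending to one.*

*(a) At most $p^{1-r_j+\epsilon}$ noise covariates have $\widehat J_k\ge\widehat J_j$, and none does if $r_j>1$. If $1<c<\min_{j\in\mathcal M}r_j$, then $\{k:\rho_n\widehat J_k>c\}=\mathcal M$.*

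*(b) If Condition 4 holds and $r_j<1$, then at least $p^{1-r_j-\epsilon}$ noise covariates have $d(\widehat\Psi_k,\widehat\Psi_j)\le3\eta_n$.*

*(c) If $h_j=a_nh$ for a fixed $h\in\mathcal H$ and $\rho_na_n^2\to\beta\in(0,\infty)$, then $r_j=\beta J_{\mathcal Q}(h)$. The limit is the same if $2\eta_n$ is replaced by any fixed multiple of $\eta_n$.*

Call a rule *stable at $j$* if, with probability tending to one, it retains every covariate whose profile is within $3\eta_n$ of $\widehat\Psi_j$. By (b), a stable rule has at least $p^{1-r_j-o(1)}$ false positives when $r_j<1$. By (a), the energy hybrid matches this bound. In the setting of (c), the energy hybrid with any threshold $c<r_j$ is itself stable.

Stability is a mild requirement. For $\alpha\le1/2$, the tolerance $\eta_n$ is only $\log n$ times the order of the sampling error of a single statistic. For every $\alpha$, it is of smaller order than the usual threshold $(\log p/n)^{1/2}$.

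We call $J_{\mathcal Q}(h)/\mathcal E(h)$ the *efficiency* of the grid against the shape $h$. For weak effects, $\rho_n\mathcal E(h_j)\log p$ is to first order the Kullback–Leibler divergence of the sample from independence. The denominator therefore corresponds to a likelihood ratio test that knows $h_j$.

We next consider *monotone* rules. Such a rule retains $k$ whenever it retains $j$ and $\widehat\Psi_k^{(q)}>\widehat\Psi_j^{(q)}$ for all $q$. Unions, intersections and rank averages are monotone, whatever the grid and thresholds. So are the usual combinations of $p$-values, when these are computed from common null distributions. Define

$$J^\uparrow(h)=\inf\{\mathcal E(f):f\in\mathcal H,\ \|f\|_q\ge\|h\|_q\text{ for all }q\in[1,\infty]\}.$$

**Theorem 2.** *Assume Conditions 1–4. Let $j\in\mathcal M$ and $\epsilon>0$, and suppose that $\limsup\rho_nJ^\uparrow(h_j)\le r<1$. With probability tending to one, at least $p^{1-r-\epsilon}$ noise covariates satisfy*

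$$\widehat\Psi_k^{(q)}>\widehat\Psi_j^{(q)}\quad\text{for every }q\in[1,\infty].$$

*Moreover, $J^\uparrow(h)\le A\|h\|_\infty^2$, where $A$ depends only on the censoring law. Without censoring,*

$$J^\uparrow(h)\le4\min(3,e^{2w})\|h\|_\infty^2,$$

*where $w$ is the measure of $\{h\ne0\}$.*

No stability is assumed here. Without censoring, the Kolmogorov statistic alone has $J_{\{\infty\}}(h)=4\|h\|_\infty^2$. A monotone hybrid can thus save at most a factor of three in sample size, and asymptotically nothing as $w\to0$.

## 4. The Choice of Grid

The variational problem (2.3) can be solved by duality.

**Theorem 3.** *Assume Condition 1 with $G\equiv1$ on $[0,\tau]$, and let $\infty\in\mathcal Q$. Let $0\ne h\in\mathcal H$ and $H=\|h\|_\infty$. Then*

$$J_{\mathcal Q}(h)=\inf_{0\le b\le H}\left[\frac{b^2}{1-\tau}+\sup_W\frac{\big(\int_0^b\sqrt{W}\,dx+2\int_b^H\sqrt{W}\,dx\big)^2}{\int_0^\tau W(|h(u)|)\,du}\right]. \tag{4.1}$$

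*The supremum runs over the nonzero finite combinations $W(x)=\lambda_0+\sum_{q\in\mathcal Q,\,q<\infty}\lambda_qx^q$ that are nonnegative on $[0,H]$. If $\tau=1$, only $b=0$ is allowed and the first term is omitted. For general $G$, $J_{\mathcal Q}(h)$ lies between $\gamma$ times the right side of (4.1) and that right side.*

The denominator in (4.1) equals $\lambda_0\tau+\sum\lambda_q\|h\|_q^q$, so the formula involves only the profile. Without censoring, the choice $W(x)=x^q$ gives Sz.-Nagy's inequality in the form

$$J_{\{q,\infty\}}(h)\ge\frac{16}{(q+2)^2}\,\frac{\|h\|_\infty^{q+2}}{\|h\|_q^q}. \tag{4.2}$$

This bound motivates (2.5).

Let $h^*$ denote the decreasing rearrangement of $|h|$.

**Theorem 4.** *Suppose that there is no censoring and that $\infty\in\mathcal Q$. Then $J_{\mathcal Q}(h)=J_{[1,\infty]}(h)$ for all $h\in\mathcal H$ if and only if $\sum_{q\in\mathcal Q}1/q=\infty$. In that case,*

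$$J_{\mathcal Q}(h)=4\int_0^1\{(h^*)'\}^2\,du.$$

The integers are therefore sufficient, and so are the primes. The Fibonacci numbers are not, even if all of them are used. A sufficient grid has efficiency one against every symmetric unimodal shape, whatever its width and location.

## 5. Screening for Short-Term Effects

We now let the duration of the effect shrink with $n$. Suppose that

$$h_j(u)=a_n\varphi\{(u-u_0)/w_n\},\qquad a_n\asymp n^{-v},\quad w_n\asymp n^{-s},\quad 0<s\le v, \tag{5.1}$$

where $0\le u_0<\tau$, and $\varphi\neq0$ is Lipschitz and vanishes outside $(0,1)$. The restriction $s\le v$ is automatic, because $h_j$ has bounded slope.

**Theorem 5.** *Assume Conditions 1–3 and (5.1), and let $\mathcal Q$ contain $\infty$ and the positive integers. If $v<\min(1/2,1-\alpha)$, then for each fixed $c\ge0$,*

$$J(\Psi(h_j),c\eta_n)\sim\kappa\,\frac{a_n^2}{w_n}\int_0^1\{(\varphi^*)'\}^2\,dy,$$

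*where $\kappa=4$ in case (a) and $\kappa=\gamma$ in case (b). Furthermore:*

*(i) $r_j=\infty$ if $v<1/2$ and $\alpha<1-2v+s$;*

*(ii) $r_j=0$ if $v\ge1/2$ or $\alpha>1-2v+s$.*

Under Condition 4, Theorem 2 shows that every monotone rule retaining $j$ admits $p^{1-o(1)}$ noise covariates once $\alpha>1-2v$. This is the boundary in Theorem 1 of Hong et al. (2020) for a bounded number of categories. The energy hybrid moves the boundary to $\alpha=1-2v+s$, and no stable rule moves it further.

For instance, take $v=s=0.4$ and $\alpha=0.5$. The active covariate is then beaten at every $q$ simultaneously by $p^{1-o(1)}$ noise covariates. The same statistics, combined by (2.4), place it ahead of all of them.

The quotient hybrid covers the whole of region (i), and it applies to more general covariates.

**Condition 5.** *For fixed $K$ and $c_0>0$, each covariate is either categorical with category probabilities at least $c_0$, or continuous and sliced at its empirical quantiles into $3,\ldots,K$ equal parts.*

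Let $a_j$ be the population version of $\widetilde\Psi_j^{(\infty)}$ on $[0,\tau]$. Let $w_j\in[1/n,1]$ be an upper bound on the measure of the set of times in $[0,\tau]$ at which some two strata of $X_j$ have different survival probabilities.

**Theorem 6.** *Assume Conditions 1, 2 and 5. There is a constant $A$ such that, with probability tending to one,*

$$\max_{k\notin\mathcal M}\widehat R_k^{(q)}\le Aq(\log p/n)^{1/2}\quad\text{for all }q\in[1,\infty).$$

*Let $q=q_n$, and suppose that $j\in\mathcal M$ satisfies $a_j\to0$ and $\sqrt n\,a_jw_j^{1/q}/q\to\infty$. Then $\widehat R_j^{(q)}\ge\{1-o_p(1)\}a_j/\sqrt{w_j}$.*

*Hence, if $a_j\asymp n^{-v}$ and $w_j\asymp n^{-s}$ with $0<v<1/2$ and $\alpha<1-2v+s$, the choice $q=\log n$ ranks $j$ ahead of all noise covariates with probability tending to one.*

A fixed $q$ suffices when $v+s/q<1/2$. The quotient requires no knowledge of the location, width or shape of the effect, and the noise covariates may be arbitrarily dependent.

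## 6. Examples

We compute efficiencies for two shapes without censoring. The numbers are asymptotic calculations, not simulation results.

**Example 1.** Let $h$ be a symmetric triangle of height one and base $w$, so that $\mathcal E(h)=4/w$. The triangle of base one dominates it in every norm, so $J^\uparrow(h)=4$. In Theorem 3, take $W=x^2$, $W=x$ and $W=x(3-2x)^2$ in turn. Together with Theorem 4, this gives the following efficiencies for every $w\in(0,1]$.

| Rule | Efficiency |
|---|---|
| Kolmogorov statistic, or the best monotone hybrid | $w$ |
| Energy hybrid on $\{2,\infty\}$ | at least $3/4$ |
| Energy hybrid on $\{1,\infty\}$ | at least $8/9$ |
| Energy hybrid on $\{1,2,3,\infty\}$ | at least $24/25$ |
| Energy hybrid on the integers and $\infty$ | $1$ |

**Example 2.** In Example 4 of Hong et al. (2020), a unit hazard is raised on the interval $(1.3,1.9]$. The weak-effect version of that design has the shape

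$$h=e^{-t}\min\{(t-1.3)_+,\,0.6\},\qquad u=1-e^{-t}.$$

Here the survival curves do not rejoin. Direct integration gives

$$\mathcal E(h)=e^{-1.3}-e^{-1.9},\qquad H=0.6e^{-1.9},\qquad \|h\|_1=(e^{-2.6}-e^{-3.8})/4.$$

As a function of $u$, $h$ rises with slope at least $0.4$ and falls with slope $0.6$. The set $\{h>x\}$ therefore has measure at most $0.38(1-x/H)$. So the triangle of height $H$ and base one dominates $h$ in every norm, and $J^\uparrow(h)=4H^2$.

The best monotone hybrid thus has the Kolmogorov efficiency, $0.262$. By (4.2), the grid $\{1,\infty\}$ has efficiency at least $0.805$. Asymptotically, it needs less than a third of the sample size.

## 7. Conclusion

The $L_q$ statistics of a covariate record both how far its survival curves separate and for how long. A union cannot treat a short duration as evidence. The energy hybrid does so optimally among stable rules, and a single quotient captures the polynomial part of the gain.

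The results have limits. The exact exponents are proved for binary covariates. The lower bound in Theorem 1 does not cover rules that exploit differences in the statistics finer than $\eta_n$. Censoring laws with $G(\tau)=0$ are excluded, and finite-sample performance has not been examined.

## Supplementary Material

### S1. Tools and lemmas

Below, $A$ and $c$ denote positive constants that may change from line to line. We write $d_*$ for the distance $d$ on the full grid $[1,\infty]$, and $\omega_f$ for the modulus of continuity of $f$.

Since $\mathcal E(f)\ge\gamma\int f'^2$, we have $\omega_f(x)\le\{x\mathcal E(f)/\gamma\}^{1/2}$. The Arzelà–Ascoli theorem and weak lower semicontinuity then show that the sets $\{f:\mathcal E(f)\le A\}$ are compact in the supremum norm.

We use four published results. In the first two, $\hat S_m$ is the Kaplan–Meier estimator from $m$ independent observations.

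**(F1)** (Bitouzé, Laurent and Massart, 1999.) For any survival function $S_0$ and independent censoring,

$$P\Big\{\sqrt m\,\sup_t P(C>t)\,|\hat S_m(t)-S_0(t)|>x\Big\}\le2.5e^{-2x^2+Ax},$$

where $A$ is absolute. Under Condition 1, the error on $[0,\tau]$ is therefore $O_p(m^{-1/2})$, uniformly over continuous $S_0$.

**(F2)** (Komlós, Major and Tusnády, 1975, in case (a); Major and Rejtő, 1988, in case (b).) Let

$$Z(u)=(1-u)B\Big(\int_0^u\frac{dy}{(1-y)^2G(y)}\Big),$$

where $B$ is a Brownian motion. For uniform $T$, there is a coupling such that, for all $x>0$,

$$P\{m\|\hat S_m-S-m^{-1/2}Z\|_\infty>A\log m+x\}\le Ae^{-cx}.$$

In case (b), the cited result requires $P(Y>\tau)>0$. We may assume this, because moving the atom of $C$ at $\tau$ to later times does not change $\hat S_m$ on $[0,\tau]$.

**(F3)** (Borell, 1975.) If $Z$ is a centered Gaussian element, $\mathcal K$ is the unit ball of its Cameron–Martin space, and $P(Z\in\mathcal B)\ge1/2$, then $P(Z\notin\mathcal B+z\mathcal K)\le e^{-z^2/2}$. For the process in (F2), the first form of (2.2) shows that $\mathcal K=\{f\in\mathcal H:\mathcal E(f)\le1\}$.

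**(F4)** (Pólya–Szegő inequality; see Kawohl, 1985.) For $f\in\mathcal H$, the function $f^*$ is absolutely continuous and $\int f'^2\ge\int\{(f^*)'\}^2$. If $f$ vanishes at both endpoints, then $\int f'^2\ge4\int\{(f^*)'\}^2$.

Put $\Delta_n=\|\hat S-S\|_\infty$, which is $O_p(n^{-1/2})$ by (F1).

**Lemma 1.** *Let $\hat h$ be the difference of two stratified Kaplan–Meier curves, with profile $\widehat\Psi$ given by (2.1). For every continuous $f$,*

$$d_*(\widehat\Psi,\Psi(f))\le\|\hat h-f\|_\infty+\omega_f(2\Delta_n)+\Delta_n/\tau.$$

*In particular, under Condition 3, $d_*(\widehat\Psi_j,\Psi(h_j))=O_p(n^{-1/2})$ for any single covariate, uniformly in $h_j$.*

*Proof.* Let $\hat F=1-\hat S$, $\hat\tau=\hat F(\tau)$ and $t(u)=\inf\{t:\hat F(t)\ge u\hat\tau/\tau\}$. Then $|t(u)-u|\le2\Delta_n$, and the quantile transform gives

$$\widehat\Psi^{(q)}=(\hat\tau/\tau)^{1/q}\|\hat h\circ t\|_q.$$

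We have $|\hat h|\le1$ and $|(\hat\tau/\tau)^{1/q}-1|\le\Delta_n/\tau$, so the inequality follows from Minkowski's inequality. For the last claim, use (F1) and $|h_j'|\le1/\min(\pi,1-\pi)$. ∎

**Lemma 2.** *Assume Conditions 1–3, and fix $r\in(0,2]$ and $\epsilon>0$. With probability tending to one, all but at most $p^{1-r+\epsilon}$ noise covariates $k$ admit an $f\in\mathcal H$ with $\rho_n\mathcal E(f)\le r$ and $d_*(\widehat\Psi_k,\Psi(f))\le\eta_n/2$.*

*Proof.* Fix a noise covariate $k$, and condition on its values. Except with probability $2p^{-8}$, its group sizes $n_0,n_1$ satisfy $|n_1/n-\pi|\le2(\log p/n)^{1/2}$.

The two groups are independent samples from the same law. Put $\sigma^2=1/n_0+1/n_1$. By (F2), there is a copy of $Z$ such that

$$\|\hat h_k-\sigma Z\|_\infty\le A\log p/n,$$

except with probability $O(p^{-3})$.

Apply (F3) with $\mathcal B$ a supremum norm ball of fixed radius and with

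$$z^2=\frac{r}{\rho_n\sigma^2}=\{2+o(1)\}\,r\log p.$$

Except with probability $p^{-r+o(1)}$, we obtain an $f\in\sigma z\mathcal K$ with

$$\|\hat h_k-f\|_\infty\le A(n^{-1/2}+\log p/n).$$

This $f$ satisfies $\rho_n\mathcal E(f)\le r$. By Markov's inequality, at most $p^{1-r+\epsilon}$ noise covariates are exceptional, with probability tending to one.

Finally, uniformly over all such $f$,

$$\omega_f(2\Delta_n)=O_p\{n^{-1/4}(\log p/n)^{1/2}\}=O_p(n^{-1/2}+\log p/n)=o_p(\eta_n).$$

Lemma 1 completes the proof. ∎

**Lemma 3.** *Assume Conditions 1–4, and let $f_n\in\mathcal H$ satisfy $\rho_n\mathcal E(f_n)\le r<1$. For each $\epsilon>0$, with probability tending to one, at least $p^{1-r-\epsilon}$ noise covariates satisfy $d_*(\widehat\Psi_k,\Psi(f_n))\le\eta_n/2$.*

*Proof.* We may assume $\epsilon<1-r$. We first reduce the slope of $f_n$. Let $\theta_n=(\log n)^{-1/2}$ and

$$g_n(u)=\int_0^uf_n'\,I(|f_n'|\le\theta_n)\,dy.$$

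In case (a), subtract $ug_n(1)$, so that $g_n\in\mathcal H$. Since $\|f_n'\|_2^2=O(\log p/n)$, for large $n$ we have

$$\|g_n-f_n\|_\infty\le2\|f_n'\|_2^2/\theta_n=o(\eta_n),\qquad \|g_n'\|_\infty\le2\theta_n.$$

In the second form of (2.2), the first term does not increase when $f_n$ is replaced by $g_n$. The second term changes by $o(\log p/n)$. Hence $\rho_n\mathcal E(g_n)\le r+o(1)$.

Let $P$ be the law of the outcomes together with one noise covariate $X_k$. Let $\tilde P$ be the law with the same distributions of $X_k$ and $C$, under which

$$S(u\mid X_k)=1-u+(X_k-\pi)g_n(u),\qquad 0\le u\le\tau.$$

This is a valid survival function for large $n$. The outcomes $O=(Y_i,\delta_i)_{i\le n}$ have the same law under $P$ and $\tilde P$.

The likelihood ratio for one subject is $1+\xi$, where

$$\xi=(X_k-\pi)\Big\{-\delta g_n'(Y)+(1-\delta)\frac{g_n(Y)}{1-Y}\Big\}.$$

Here $\xi\to0$ uniformly, $E_P\xi=0$ and $E_P\xi^2=\pi(1-\pi)\mathcal E(g_n)$. Under $\tilde P$, the log likelihood ratio of the sample therefore has mean at most $\{r+o(1)\}\log p$ and variance $O(\log p)$.

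Let $\mathcal A$ be the event that the likelihood ratio is at most $p^{r+\epsilon/2}$ and $d_*(\widehat\Psi_k,\Psi(f_n))\le\eta_n/2$. Chebyshev's inequality and Lemma 1 give $\tilde P(\mathcal A)\to1$. Thus $\tilde P(\mathcal A\mid O)\ge1/2$ with probability tending to one.

Because $O$ has the same law under both measures, the likelihood ratio is also the conditional likelihood ratio given $O$. It follows that

$$P(\mathcal A\mid O)\ge p^{-r-\epsilon/2}/2$$

with probability tending to one. Given $O$, the noise covariates are independent and identically distributed. The number satisfying $\mathcal A$ is then binomial with mean at least $p^{1-r-\epsilon/2}/4$, and the claim follows. ∎

### S2. Proof of Theorem 1

(a) There is nothing to prove if $r_j=0$. Otherwise, take $r<r_j$ in $(0,2]$. By Lemma 1, with probability tending to one,

$$\widehat J_j\ge J(\Psi(h_j),2\eta_n)>r/\rho_n.$$

By Lemma 2, all but $p^{1-r+\epsilon/2}$ noise covariates have $\widehat J_k\le r/\rho_n$. If $r_j\le1$, take $r$ close to $r_j$. If $r_j>1$, take $r>1$ and $\epsilon$ small, so that there are no exceptions. Taking $r=\min(c,2)$ gives the statement about thresholding.

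(b) Choose $f_n$ with $d(\Psi(f_n),\Psi(h_j))\le2\eta_n$ and $\rho_n\mathcal E(f_n)\le r_j+\epsilon/2$. Apply Lemmas 1 and 3 and the triangle inequality.

(c) By scaling, $J(\Psi(a_nh),c\eta_n)=a_n^2J(\Psi(h),c\eta_n/|a_n|)$, and $\eta_n/|a_n|\to0$. By compactness, $J(\Psi(h),\eta)\to J_{\mathcal Q}(h)$ as $\eta\downarrow0$. ∎

*Estimated censoring law.* In case (b), replace $\tau$ by $\hat\tau$. Replace $G$ by the Kaplan–Meier estimate of $P(C\ge t)$, composed with $\hat F^{-1}$.

The map $f\mapsto f(\cdot\,\tau/\hat\tau)$ identifies the two function spaces. It multiplies each norm by $1+O_p(n^{-1/2})$. By the first form of (2.2), uniform consistency of the estimates and continuity of $G$, it multiplies the energy by $1+o_p(1)$. Both statements are uniform in $f$ and $q$.

The estimated criterion therefore lies between $\{1-o_p(1)\}J(\widehat\Psi_k,5\eta_n/4)$ and $\{1+o_p(1)\}J(\widehat\Psi_k,3\eta_n/4)$, simultaneously for all $k$. These bounds suffice for the proof of (a).

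### S3. Proof of Theorem 2

Let $\zeta(u)=6u(\tau-u)/\tau^3$. Then $\|\zeta\|_q\ge\|\zeta\|_1=1$ for all $q$.

Fix a small $\theta>0$. Choose $f_n$ with $\|f_n\|_q\ge\|h_j\|_q$ for all $q$ and $\rho_n\mathcal E(f_n)\le r+\theta$. Put

$$g_n=(1+\theta)|f_n|+(2+2/\theta)\eta_n\zeta.$$

For every $q$,

$$\|g_n\|_q\ge\max\{(1+\theta)\|f_n\|_q,\ (2+2/\theta)\eta_n\}\ge\|h_j\|_q+2\eta_n.$$

Since $\mathcal E(|f|)=\mathcal E(f)$ and $\rho_n\eta_n^2\to0$, we have $\rho_n\mathcal E(g_n)\le(1+\theta)^2(r+\theta)+o(1)$. Lemma 3 applied to $g_n$, together with Lemma 1, proves the first claim.

The competitor $f=\|h\|_\infty\zeta$ gives $J^\uparrow(h)\le\mathcal E(\zeta)\|h\|_\infty^2$, and $\mathcal E(\zeta)=12$ without censoring.

For the remaining bound, the triangle $1-|2u-1|$ has energy $4$ and norms $(q+1)^{-1/q}$, while $\|h\|_q\le w^{1/q}\|h\|_\infty$. The inequality $\log y\le y/2$ gives $\{w(q+1)\}^{1/q}\le e^w$. Hence $e^w\|h\|_\infty$ times the triangle is also a competitor. ∎

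### S4. Proof of Theorem 3

When $G\equiv1$, we have $\mathcal E(f)=\int f'^2+f(\tau)^2/(1-\tau)$. Fix $b\in[0,H]$. It suffices to show that the supremum in (4.1) equals

$$V=\inf\Big\{\int f'^2:f\in\mathcal H,\ \Psi(f)=\Psi(h),\ |f(\tau)|=b\Big\}.$$

Put $N(x)=1$ for $x<b$ and $N(x)=2$ for $x\ge b$.

*Lower bound.* For an admissible $f$, the function $|f|$ starts at $0$, reaches $H$ and ends at $b$. Also $\int W(|f|)=\int W(|h|)$. Hence

$$\int_0^HN\sqrt W\,dx\le\int_0^\tau\sqrt{W(|f|)}\,|f'|\,du\le\|f'\|_2\Big\{\int_0^\tau W(|h|)\,du\Big\}^{1/2}.$$

So $V$ is at least the supremum.

*Upper bound.* By compactness, $V$ is the supremum of its values over finite subgrids containing $\infty$. We may thus assume that $\mathcal Q$ is finite. Let $\mathcal Q_0$ consist of $0$ and the finite members of $\mathcal Q$.

Consider positive functions $L$ on $(0,H)$ for which $L$ and $1/L$ are integrable. Write $m(L)=(\int x^qL\,dx)_{q\in\mathcal Q_0}$ and

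$$U(m)=\inf\Big\{\int_0^HN^2/L\,dx:m(L)=m\Big\}.$$

The function $U$ is convex and nonnegative, and its effective domain is a convex cone. Let $m_h$ have entries $\tau$ and $\|h\|_q^q$.

Suppose that $m(L)=m_h$. Let $f$ rise from $0$ to $H$ and then fall to $b$, moving at speed $N(x)/L(x)$ at level $x$. This $f$ has occupation density $L$, so it is admissible, and $\int f'^2=\int N^2/L$. Therefore $V\le U(m_h)$.

We claim that $m_h$ is interior to the domain of $U$. Otherwise, some $\lambda\ne0$ satisfies $\lambda\cdot m(L)\ge0\ge\lambda\cdot m_h$ for all $L$. The first inequality forces $W_\lambda(x)=\sum_{q\in\mathcal Q_0}\lambda_qx^q$ to be nonnegative on $[0,H]$. But $|h|$ is continuous with range $[0,H]$, so $\lambda\cdot m_h=\int W_\lambda(|h|)>0$, a contradiction.

Thus $U$ has a subgradient $-\lambda$ at $m_h$. For every $L$,

$$\int_0^H(N^2/L+W_\lambda L)\,dx\ge U(m_h)+\lambda\cdot m_h.$$

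The left side must be bounded below, so $W_\lambda\ge0$. Take $L=N(W_\lambda+\epsilon)^{-1/2}$ and let $\epsilon\downarrow0$. With $I=\int N\sqrt{W_\lambda}\,dx$, we obtain $U(m_h)\le2I-\lambda\cdot m_h$.

If $\lambda=0$, this gives $V=0$, which contradicts $H>0$. Otherwise $\lambda\cdot m_h>0$, and

$$V\le2I-\lambda\cdot m_h\le\frac{I^2}{\lambda\cdot m_h},$$

as required.

The statement for general $G$ follows from $\gamma\le G\le1$ and the first form of (2.2). ∎

### S5. Proof of Theorem 4

Suppose that $\sum1/q=\infty$. Let $h\ne0$, and let $f$ have the same profile as $h$. The function

$$z\mapsto\int_0^1\{(|f|/H)^z-(|h|/H)^z\}\,du$$

is bounded and analytic for $\operatorname{Re}z>0$, and it vanishes at the finite points of $\mathcal Q$. The zeros of a nonzero function of this kind satisfy the Blaschke condition $\sum q/(1+q^2)<\infty$. So the function vanishes identically.

Then $|f|$ and $|h|$ have the same moments, and $f^*=h^*$. By (F4), $\mathcal E(f)\ge4\int\{(h^*)'\}^2$. Equality holds for $f(u)=h^*(|2u-1|)$.

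Now suppose that $\sum1/q<\infty$, and let $q$ range over the finite points of $\mathcal Q$. By Müntz's distance formula (Borwein and Erdélyi, 1995, Section 4.2), the $L_2(0,1)$ distance from $x$ to the span of the functions $x^{q+1}$ is

$$3^{-1/2}\prod_q\frac{q}{q+3}>0.$$

Consequently the constant $1$ is not in the $L_1(0,1)$ closure of the span of the functions $x^q$, since integrating an approximation of $1$ would give a uniform approximation of $x$. By the Hahn–Banach theorem, there is a bounded $\psi$ with $\int\psi=1$ and $\int x^q\psi\,dx=0$ for all these $q$.

Let $h$ be the triangle of height one and base $w<1$. Its occupation density on $(0,1)$ is the constant $w$, and $J_{[1,\infty]}(h)=4/w$. For small $\epsilon>0$, apply the construction of Section S4 with $b=0$ and $L=w(1+\epsilon\psi)$. Extend the resulting curve by zero beyond $w(1+\epsilon)<1$. It has the same profile as $h$, and its energy is

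$$\int_0^1\frac4L\,dx=\frac4w\{1-\epsilon+O(\epsilon^2)\}<\frac4w.\qquad∎$$

### S6. Proof of Theorem 5

*Upper bound.* In case (a), take $f(u)=h_j^*(|2u-1|)$. In case (b), take $f(u)=h_j^*(\tau-u)$, which is supported within $w_n$ of $\tau$. Both functions have exactly the profile of $h_j$. In case (b), the last term of (2.2) is $O(a_n^2)=o(a_n^2/w_n)$, and $G\to\gamma$ on the support of $f$. In both cases, the energy has the stated asymptotic value.

*Lower bound.* Let $f_n$ satisfy $d(\Psi(f_n),\Psi(h_j))\le c\eta_n$ and $\mathcal E(f_n)=O(a_n^2/w_n)$. Define $\phi_n(y)=f_n^*(w_ny)/a_n$, extended by zero to $[0,\infty)$. The extension is continuous because $f_n(0)=0$. By (F4),

$$\mathcal E(f_n)\ge\kappa\,\frac{a_n^2}{w_n}\int_0^\infty\phi_n'^2\,dy.$$

Choose an integer $q_0$ with $v+s/q_0<\min(1/2,1-\alpha)$. For $q=\infty$ and for each integer $q\ge q_0$, we have $\eta_n=o(a_nw_n^{1/q})$. Hence $\|\phi_n\|_{L_q(0,\infty)}\to\|\varphi\|_{L_q(0,1)}$.

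The functions $\phi_n$ are nonincreasing, bounded and equicontinuous, and they satisfy $\phi_n(y)\le A\min(1,y^{-1/q_0})$. Every subsequence therefore has a further subsequence converging locally uniformly to some $\phi$. By dominated convergence, $\int\phi^q=\int(\varphi^*)^q$ for all integers $q>q_0$.

Consider the image of the measure $\phi^{q_0+1}dy$ under $\phi$, and the analogous measure for $\varphi^*$. They have compact support and the same moments, so they coincide. Thus $\phi=\varphi^*$. Weak lower semicontinuity gives $\liminf\int\phi_n'^2\ge\int\{(\varphi^*)'\}^2$, which proves the asymptotic formula.

*The two regions.* We have $\rho_na_n^2/w_n\asymp n^{1-\alpha-2v+s}$. In region (i), $\alpha<1-2v+s\le1-v$, so the formula applies and $r_j=\infty$. If $\alpha>1-2v+s$, then $\rho_n\mathcal E(h_j)\to0$, so $r_j=0$. If $v\ge1/2$, then $a_n=o(\eta_n)$, so $f=0$ is admissible and again $r_j=0$. ∎

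### S7. Proof of Theorem 6

Let $t_1<t_2<\cdots$ be the observed failure times, and put $t_0=0$. Fix a noise covariate and one slicing of it. Except with probability $O(e^{-cn})$, all its strata have at least $cn$ members. Given the outcomes and the stratum sizes, the strata form a uniformly random partition of the subjects.

For two strata, labeled 1 and 2, put $D_l=\hat S_1(t_l)-\hat S_2(t_l)$.

*Step 1: increments.* We claim that, with probability tending to one,

$$|D_m-D_l|\le\nu\sqrt{m-l}\quad\text{for all }0\le l<m,\qquad \nu=A\sqrt{\log p}/n, \tag{S.1}$$

simultaneously for all noise covariates, slicings and pairs of strata.

In case (a), $D_m-D_l$ is a sum of $m-l$ draws without replacement from a population with mean zero and values $O(1/n)$. By Hoeffding's (1963) inequality, each bound in (S.1) fails with probability $O(p^{-2})$ when $A$ is large.

In case (b), work on the event that at least $c_1n$ subjects have $Y=\tau$. This event depends only on the outcomes, and its probability tends to one. On it, $\hat S\ge c_1$ and the jumps of $\hat S$ are at most $1/(c_1n)$. Except with probability $O(e^{-cn})$, every stratum contains at least $c_2n$ of these subjects.

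Reveal the stratum labels in order of increasing $Y$. Let $N_l$ and $N_{1l}$ be the numbers at risk at $t_l$, overall and in stratum 1. Let $I_l$ indicate that the failure at $t_l$ is in stratum 1. Given the earlier labels, $I_l$ has mean $N_{1l}/N_l$. The ratio $M_{1l}=\hat S_1(t_l)/\hat S(t_l)$ satisfies

$$M_{1l}-M_{1,l-1}=\frac{\hat S_1(t_{l-1})}{\hat S(t_l)}\Big(\frac1{N_l}-\frac{I_l}{N_{1l}}\Big).$$

After multiplication by the predictable indicator $I(N_{1l}\ge c_2n)$, these increments are martingale differences bounded by $A/n$. Azuma's inequality therefore gives (S.1) for $M_1$, with failure probability $O(p^{-2})$ for each $(l,m)$. The same holds for $M_2$. Now

$$D_m-D_l=\hat S(t_m)\{(M_{1m}-M_{2m})-(M_{1l}-M_{2l})\}+\{\hat S(t_m)-\hat S(t_l)\}(M_{1l}-M_{2l}).$$

The last term is at most $A(m-l)\sqrt{l\log p}/n^2$ in absolute value, and $\sqrt{(m-l)l}\le n$. This gives (S.1) for $D$.

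In both cases, a union bound leaves a total failure probability of $O(n^2/p+pe^{-cn})+o(1)$, which tends to zero.

*Step 2: one pair of strata.* Assume (S.1). Let $H=\max_l|D_l|=|D_m|>0$, and put $x=[H/\{(q+1)\nu\}]^2$. Since $D_0=0$, (S.1) gives $m\ge H^2/\nu^2>x$. There are thus more than $x$ indices $l\ge1$ with $m-x\le l\le m$. Each of them satisfies $|D_l|\ge Hq/(q+1)$.

Every jump of $\hat S$ is at least $1/n$. The $L_q$ statistic $\widehat\Psi^{(q)}$ of the pair therefore satisfies $\{\widehat\Psi^{(q)}\}^q\ge e^{-1}H^qx/n$. Equivalently,

$$H^{1+q/2}\le\Theta\,\{\widehat\Psi^{(q)}\}^{q/2},\qquad \Theta=\sqrt{en}\,(q+1)\nu\le Aq(\log p/n)^{1/2}.$$

*Step 3: fusion.* For slicing $i$, let $H_i$ and $B_i$ be the maxima over pairs of the $L_\infty$ and $L_q$ statistics. Step 2, applied to the pair attaining $H_i$, gives $H_i\le\Theta^{2/(q+2)}B_i^{q/(q+2)}$. By Hölder's inequality,

$$\sum_iH_i\le(K\Theta)^{2/(q+2)}\Big(\sum_iB_i\Big)^{q/(q+2)}.$$

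Thus $\widehat R_k^{(q)}\le K\Theta$, which is the first claim.

*Step 4: the active covariate.* By (F1), the Kaplan–Meier curve of each population stratum has error $O_p(n^{-1/2})$.

An empirical quantile slice differs from its population version by $O_p(\sqrt n)$ subjects. In case (a), adding or removing one subject changes the curve by $O(1/n)$. The same is true in case (b). There, $a_j\to0$ ensures that all risk sets have at least $cn$ members with probability tending to one. One subject then changes each Kaplan–Meier factor by $O(n^{-2})$, and adds or removes at most one factor of the form $1-O(1/n)$.

The population curves are uniformly Lipschitz, so Lemma 1 gives

$$\widetilde\Psi_j^{(\infty)}\ge a_j-O_p(n^{-1/2}),\qquad \widetilde\Psi_j^{(q)}\le a_jw_j^{1/q}+O_p(n^{-1/2}).$$

By hypothesis, both relative errors are $o_p(1/q)$. Substitution in (2.5) gives the second claim.

Finally, for $q=\log n$ we have $w_j^{1/q}\ge e^{-1}$, so the hypothesis holds when $0<v<1/2$. If also $\alpha<1-2v+s$, then $a_j/\sqrt{w_j}$ is of larger order than $\log n\,(\log p/n)^{1/2}$. ∎
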